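# Factored Inference in Cyclic Causal Models: Undecidable Convergence and Uncomputable Limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the iterative improvement algorithm of Poole and Crowley, which estimates the equilibrium of a cyclic causal model by repeated projection onto a belief network. The algorithm converges when that network is complete. We show that, in exact arithmetic, one missing arc can make convergence undecidable. This happens on the chain $A\leftrightarrow B\leftrightarrow C$ with a fixed, very large finite domain, and also on a fixed, very large Boolean network. All conditional probabilities are rational and bounded away from zero. From uniform starting tables, convergence is $\Pi^0_3$-complete, and a suitable network converges to any prescribed limit-computable probability in $(0,1)$, such as Chaitin's $\Omega$. Our examples behave in the same way from almost every start. The undecidability carries over to loopy belief propagation with parallel updates and uniform initial messages.

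Keywords: causality, approximate inference, undecidability

## 1. Introduction

In this paper we ask how far the convergence guarantee for factored inference in cyclic causal models can be extended.

Poole and Crowley (n.d.) interpret a cyclic causal model as the equilibrium of a Markov chain. To avoid working with the whole state space, they store an approximate distribution as a belief network, advance it by one step, and project it back. With a complete belief network this is the power method, which converges geometrically. They also state, in their Section 5, that with an incomplete network the algorithm converges to an approximation, and they observe this on double linked chains.

A small market shows what can go wrong. Three traders imitate a fourth, who does the opposite of the majority of those three. The imitators are strongly correlated, since they watch the same person. An algorithm that forgets this treats them as three independent samples and becomes overconfident about their majority. Its estimates then swing back and forth forever.

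One might hope to repair this with a test that recognizes the bad models, a bound on the running time for the good ones, or a random choice of starting point. We show that none of these can work in general. Given any computable sequence of rational probabilities bounded away from 0 and 1, we build a model on which the algorithm converges exactly when the sequence does, and to the same limit. This holds from the uniform start and from almost every other start. Three variables with a large finite domain are enough, and with two variables the algorithm is exact.

There are two difficulties. For the algorithm to converge, the computation hidden in its tables must fade away while never stopping. That computation must also recover from an unknown starting point. We let it run at a vanishing amplitude and restart it again and again, each time for longer and with more precision.

## 2. Equilibrium Models and Iterative Improvement

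We use the definitions of Poole and Crowley. A **causal network** is an irreflexive directed graph on finite-valued variables, with a conditional probability $P(X\mid do(\text{parents of }X))$ for each variable. Our conditional probabilities are always rational and strictly positive. Resampling the variables in a fixed **sample ordering** defines a Markov chain with a unique equilibrium.

An **equilibrium belief network** has a current node $X^1$ for each variable $X$. It has a previous node $X^0$ whenever $X$ has a child that is sampled earlier. The node $X^1$ uses the conditional probability of $X$, reading earlier parents from current nodes and later parents from previous nodes. The previous nodes carry an acyclic graph of their own, the **previous stage**, with adjustable **tables** $P(X^0\mid \mathbf Y^0)$.

One **iteration** simultaneously replaces each table $P(X^0\mid \mathbf Y^0)$ by $P(X^1\mid \mathbf Y^1)$. Arithmetic is exact. The **estimate** of an event is its probability at the current nodes. "Almost every" refers to Lebesgue measure.

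We say that a network **follows** a sequence $(r_n)$ at an event $E$ if the following hold from the uniform tables and from almost every choice of starting tables:

1. If $r_n\to r$, then all tables converge and the estimate of $E$ tends to $r$.
2. If $(r_n)$ has no limit, then neither does the estimate of $E$, and so the tables do not converge.

## 3. A Simple Oscillating Example

**Example 1.** Let $B_1,B_2,B_3$ each copy a Boolean variable $A$ with probability $0.95$. Let $A$ oppose their majority with probability $0.95$. Sample $A$ first, and leave the previous stage disconnected. By symmetry every equilibrium marginal is $1/2$.

If each $B_i^0$ is true with probability $(1+x)/2$, one iteration gives

$$x\mapsto -0.405\,(3x-x^3).$$

The function $0.405(3x-x^3)$ is increasing and concave on $[0,1]$, with slope above 1 at zero. So from any $x\ne0$ the tables approach a cycle of period two, with probabilities near $0.14$ and $0.86$.

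Here the projection has turned a linear Markov chain into a cubic map. With more copies we can obtain other polynomial maps, and we next construct the one we need.

## 4. A Polynomial Map that Follows a Computable Sequence

Norms of real vectors are maximum norms.

### 4.1. A Bounded Differential Equation

We start with a differential equation that works from one exact initial point. It uses a two-phase clock, an idea of Branicky (1995) that Graça et al. (2008) adapted to polynomial equations.

**Lemma 1.** *There are integers $d,k,\Lambda$ with the following property. From a program for a sequence $(r_n)$ of rationals in $[0,1]$, one can compute a polynomial vector field $G$ on $\mathbb R^d$, of degree at most $k$ and with rational coefficients in $[-1,1]$. The solution $w^*$ of $dw/dT=G(w)$, $w(0)=0$, exists for all $T\ge0$, and:*

*(a) $\|w^*\|\le\Lambda$, and $G$ is $\frac14$-Lipschitz on the ball of radius $\Lambda+1$.*

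*(b) The first coordinate $\alpha^*$ of $w^*$ tends to 1.*

*(c) If $r_n\to r$, the second coordinate $\beta^*$ tends to $r$. If $\frac1S\int_0^S\beta^*\,dT\to r$, then $r_n\to r$.*

*Proof.* Fix a universal counter machine (Minsky, 1967) that behaves as follows. It starts with the program index $e$ in one counter and zero in the others. On its $n$th visit to a state called *emit*, two other counters satisfy $\mathrm{num}/\mathrm{den}=r_n$ and $\mathrm{den}\ge n$. Each visit lasts one step, and the steps into and out of *emit* change no counter.

Write the $j$th configuration as a vector $c_j$ listing the counters and a 0/1 indicator for each state. Then $c_{j+1}-c_j$ has entries in $\{-1,0,1\}$, and it is a function $\Delta$ of the 0/1 pattern of nonzero entries of $c_j$. Set $\Delta=0$ on unused patterns and extend it multilinearly.

For a large integer $K$, put $J_s(u)=(1+\tanh(Ksu))/2$. This is within $\exp(-2Ks|u|)$ of the indicator of $u>0$. Applying $J_s$ coordinatewise, consider

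$$
\begin{aligned}
dx/ds&=\tfrac12\sin s\;J_s(\sin s)\;\xi,\\
d\xi/ds&=Ks\,J_s(-\sin s-\tfrac12)\,\big(\Delta(J_s(x-\tfrac12))-\xi\big),\\
d\beta/ds&=J_s(x_{\rm emit}-\tfrac12)\,\big(x_{\rm num}+1-(x_{\rm den}+1)\beta\big),
\end{aligned}
$$

with $x(0)=c_0$, $\xi(0)=0$ and $\beta(0)=0$. We always have $\|\xi\|\le1$ and $\|dx/ds\|\le\frac12$, so the solution is global.

*The simulation is correct.* Let $s_j=(2j+1)\pi$. Define an ideal path $\bar x$ that equals $c_0$ on $[0,\pi]$, equals $c_j$ on $[s_j,s_j+\pi]$, and has derivative $\frac12\sin s\,(c_{j+1}-c_j)$ on $[s_j+\pi,s_{j+1}]$. Suppose that $\|x-\bar x\|\le\frac14$ so far.

On $[s_j,s_j+\pi]$ the target of $\xi$ is within $O(\exp(-Ks_j/2))$ of $c_{j+1}-c_j$. Its gain is at least $Ks_j/2$ on a subinterval of length $2\pi/3$. When $\sin s\ge0$ the gain is at most $Ks\exp(-Ks)$. Hence $\xi=O(1/K)$ on $[0,\pi]$, and $\xi=c_{j+1}-c_j+O(\exp(-Ks_j/2))$ on $[s_j+\pi,s_{j+1}]$. Therefore

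$$\|x-\bar x\|\le\int_0^\infty|\sin s|\exp(-2Ks|\sin s|)\,ds+O\Big(\frac1K+\sum_j\exp(-Ks_j/2)\Big).$$

At $K=1$ the $j$th period contributes $O(j^{-2})$ to the integral. By dominated convergence the right side tends to zero as $K\to\infty$. Fix $K$, independently of $e$, so that it is below $\frac14$. Then the error never reaches $\frac14$.

*The output is correct.* Call the $n$th interval on which $\bar x_{\rm emit}>0$ the $n$th window. There $\beta$ is pulled towards

$$(x_{\rm num}+1)/(x_{\rm den}+1)=r_n+O(1/n),$$

which lies in $[0,2]$. The rate is at least $n/2$ for a time $\pi$. Outside the windows the factor $J_s$ is at most $\exp(-Ks/2)$, while $x_{\rm num},x_{\rm den}\in[-\frac14,\frac s2]$.

So $\beta$ is nonnegative and bounded independently of $e$, and its total variation outside the windows is finite. It lies between $r_{n-1}$ and $r_n$, up to $o(1)$, during window $n$. It then equals $r_n+o(1)$ until the next window, which is at least $\pi$ later.

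*The system can be made polynomial and bounded.* Add $s$, $\sin s$, $\cos s$ and each expression $J=J_s(u)$ as variables. Since

$$dJ/ds=2KJ(1-J)(u+s\,du/ds),$$

we obtain a fixed polynomial system $dX/ds=H(X)$ of some degree $k_0$. Its coefficients and initial values are rational, and $\|X\|=O(s+e+1)$.

Put $v=1/(s+e+1)$ and $g=\exp(-s^2)$. Change time by $ds/dT=\kappa g v^{k_0}$, with $\kappa>0$ rational, and add $d\alpha/dT=\kappa(1-\alpha)$ with $\alpha(0)=0$. The vector $(\alpha,\beta,v,g,vX)$ then satisfies a fixed polynomial system in $T$ and is bounded independently of $e$. Subtract its initial value to obtain $w^*$ and $G$. A small fixed $\kappa$ gives (a) and the bound on the coefficients, and (b) is immediate.

Finally, $T(s)\to\infty$ and $T(s+\pi)/T(s)\to\infty$. So the average of $\beta^*$ up to the start of window $n+1$ is $r_n+o(1)$. This and the description of $\beta$ above give (c). □

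### 4.2. The Map

Fix a rational $\delta\in(0,\frac12)$ and a rational $R$ with $1-2\delta<R<1$. Put $D=3k+20$. The map acts on a **clock** $z\in\mathbb C$, a **gate** $a\in\mathbb R$, a **timer** $b\in\mathbb R$, a **workspace** $W\in\mathbb R^d$ and a **dial** $y\in\mathbb C$. We abbreviate

$$\sigma=|z|^2,\qquad h=\sigma^D,\qquad \rho=(1-h)^2+h^2/4,\qquad \ell=b/\sigma,\qquad w=W/\sigma,$$

and write $\alpha,\beta$ for the first two coordinates of $w$. With powers of $W$ taken coordinatewise, the map is

$$
\begin{aligned}
z'&=z\,(1-h+ih/2),\\
a'&=a+\sigma\,\mathrm{Re}(z^2)\,a-a^3+\sigma^{D-2},\\
b'&=\rho\,(b-b^{2D+1}+\sigma h),\\
W'&=\rho\,\big(W-W^{2D+1}-\sigma^{D-k-5}aW+hb\,G(w)\big),\\
y'&=\tfrac12\,y\,(2+R^2-|y|^2)\,\big(1+ih\alpha^2(\mathrm{Re}\,y+1-2\beta)\big).
\end{aligned}\tag{1}
$$

The factor $h$ clears every denominator with a power of $\sigma$ to spare. So (1) is a polynomial map in real coordinates. Its coefficients are rational, and its degree and coefficients are bounded independently of the sequence. Its Jacobian at the origin is diagonal and nonsingular.

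Consider the box

$$|\mathrm{Re}\,z|,|\mathrm{Im}\,z|\le\zeta,\qquad |a|,|b|,\|W\|\le\tfrac12,\qquad |\mathrm{Re}\,y|,|\mathrm{Im}\,y|\le1 .$$

For $\zeta\le\frac14$, the clock is mapped into the interior of its square. When $z=0$ the other coordinates are also mapped into the interior, and in particular $|y'|\le((2+R^2)/3)^{3/2}<1$.

Hence, for a small fixed rational $\zeta$, the box is mapped into a compact subset of its interior that does not depend on the sequence, and $|y'|<1$. We raise the lower ends of the ranges of $\mathrm{Im}\,z$ and $\mathrm{Im}\,y$ by a rational amount small enough to keep this property. The centre of the box now has $z\ne0$ and $y\ne0$.

### 4.3. Restarting the Computation

Fix any starting point in the box with $z\ne0$. Subscripts $t$ count iterations, and implied constants may now depend on the starting point.

Since $\sigma'=\rho\sigma$, we have $h_t\to0$ and $1/h_{t+1}=1/h_t+2D+O(h_t)$. So $h_t\sim1/(2Dt)$. Put $\tau_t=\sum_{j<t}h_j$, which tends to infinity. The **duration** of a set of iterations is the sum of its $h_t$.

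Let $\psi_t$ be the accumulated argument of $z_t^2$. Because $\sum h_t^2<\infty$, both $\psi_t-\tau_t$ and $\log\sigma_t+2\tau_t$ converge. **Cycle** $n$ consists of the iterations with $\psi_t-2\pi n\in[-\pi/2,3\pi/2)$. It has a **reset half**, where $\cos\psi_t\ge0$, followed by a **working half**, where $\cos\psi_t\le0$. Each has duration $\pi+o(1)$.

**Lemma 2.** *The sequence $w_t$ is bounded, and $z_t,a_t,b_t,W_t$ tend to zero. There are numbers $S_n\sim2\pi^2n$ such that, for every locally Lipschitz function $f$ with $f(0)=0$,*

$$\sum_{t\in\text{cycle }n}h_tf(w_t)=\frac{\pi}{S_n}\int_0^{S_n}f(w^*(T))\,dT+o(1).\tag{2}$$

*Proof.* Dividing (1) by $\sigma'=\rho\sigma$ gives

$$\ell'=(1-b^{2D})\ell+h,\qquad w_i'=(1-W_i^{2D}-\sigma^{D-k-5}a)\,w_i+h\ell\,G_i(w).\tag{3}$$

Thus $|\ell_t|\le|\ell_0|+\tau_t$. It follows that $b^{2D}\ell=h^2\ell^{2D+1}=o(h)$, so $\ell_t\sim\tau_t$ and $b_t\to0$. Also $a'=a-a^3+o(1)$, so $a_t\to0$.

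Consider a late cycle. Let $\varepsilon$ be the least value of $\sigma$ on it, and let $\tau$ be the value of $\tau_t$ at its start. Throughout the cycle $\sigma=\Theta(\varepsilon)=\Theta(\exp(-2\tau))$ and $\ell=(1+o(1))\tau$.

*The gate.* Its update is

$$a'=a+\sigma^2\cos\psi\;a-a^3+\sigma^{D-2},$$

which is increasing in $a$ on $[-\frac12,\frac12]$. Note that $\varepsilon^{2-D}$ iterations have duration $O(\varepsilon^2)$. We make three observations.

- In a working half, a negative $a$ rises by at least $\varepsilon^{D-2}$ per iteration. A nonnegative $a$ always stays nonnegative. So $a\ge0$ in all late cycles.
- If $\cos\psi\ge\varepsilon^2$ and $0\le a\le\varepsilon^2$, then $a$ rises by at least $\varepsilon^{D-2}$. By monotonicity, $a\ge\varepsilon^2$ throughout the reset half, except for a duration $O(\varepsilon^2)$ at each end.
- Let $a_*$ be twice the largest value of $\sigma^{k+6}$ on the cycle. If $\cos\psi\le0$ and $a\ge a_*$, then $a$ falls by at least $\varepsilon^{D-2}$, because $D-2=3(k+6)$. By monotonicity, $a=O(\varepsilon^{k+6})$ throughout the working half, except for an initial duration $O(\varepsilon^2)$.

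Since $a\ge0$, the factor multiplying $w_i$ in (3) lies in $[0,1]$. Hence

$$\|w'\|\le\|w\|+O(h\tau)\quad\text{whenever }\|w\|\le\Lambda+1.\tag{4}$$

*The reset.* The box gives $\|w\|\le1/\varepsilon$, so $h\ell G(w)=O(\varepsilon^{D-k-1})$. While $a\ge\varepsilon^2$, equation (3) gives

$$\|w'\|\le(1-\varepsilon^{D-k-3})\|w\|+O(\varepsilon^{D-k-1}).$$

After $\varepsilon^{1-D}$ such iterations, which have duration $O(\varepsilon)$, we have $w=O(\varepsilon^2)$. This persists until a duration $O(\varepsilon^2)$ before the end of the reset half. By (4), $w=O(\tau\varepsilon^2)=O(\varepsilon)$ from then until the bound $a=O(\varepsilon^{k+6})$ takes effect.

*The work.* For the rest of the working half, as long as $\|w\|\le\Lambda+1$, equation (3) reads

$$w'=w+h\ell\,G(w)+O(h\varepsilon).$$

Let $T_t$ be the sum of $h\ell$ over the iterations of this half before $t$, and let $S_n$ be the sum over the whole half. Then $S_n\sim\pi\tau\sim2\pi^2n$. The sequence $w^*(T_t)$ obeys the same recurrence, because its Taylor remainder is $O(h^2\tau^2)=O(h\varepsilon)$.

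So the error $E_t=\|w_t-w^*(T_t)\|$ starts at $O(\varepsilon)$. While it is at most 1, Lemma 1(a) gives

$$E_{t+1}\le(1+h_t\ell_t/4)E_t+O(h_t\varepsilon).$$

Consequently $E_t=O(\varepsilon\exp(S_n/4))=O(\varepsilon\exp\tau)=O(\sqrt\varepsilon)$ throughout the half.

*The average.* Every late reset half therefore begins with $\|w\|\le\Lambda+o(1)$. By (4), $w$ stays bounded for the initial duration $O(\varepsilon)$, and afterwards it is $O(\varepsilon)$. So $w_t$ is bounded, $W_t\to0$, and the reset half contributes $o(1)$ to (2).

On the working half, $h_t=(1+o(1))(\pi/S_n)(T_{t+1}-T_t)$ uniformly. Its contribution is thus, up to $o(1)$, a Riemann sum of vanishing mesh for the right side of (2). □

### 4.4. Convergence Proof

We use the following standard fact several times. If the derivative of a polynomial map is onto at one point, then it is onto almost everywhere, and so preimages of null sets are null.

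**Proposition 1.** *Fix a rational $\delta\in(0,\frac12)$. From a program for a sequence $(r_n)$ of rationals in $[\delta,1-\delta]$, one can compute a polynomial map $F:[0,1]^m\to[2\gamma,1-2\gamma]^m$ with rational coefficients, whose Jacobian is nonsingular somewhere. The numbers $m$ and $\gamma>0$, and bounds on the degree and coefficients, depend only on $\delta$. For the orbit of the centre, and of almost every point:*

*(a) If $r_n\to r$, the orbit converges and its first coordinate tends to $r$. Almost all orbits have the same limit.*

*(b) If $(r_n)$ has no limit, neither does the first coordinate.*

*Proof.* Let $F$ be the map (1) with its box rescaled to the unit cube, and with first coordinate $(1+\mathrm{Re}\,y)/2$. Take any start with $z\ne0$ and $y\ne0$. Write $y=\lambda\exp(i\theta)$, and put $\omega=h\alpha^2$ and $\chi=\omega(\lambda\cos\theta+1-2\beta)$. Then

$$\lambda'=\varphi(\lambda)\sqrt{1+\chi^2},\qquad \theta'=\theta+\arctan\chi,\qquad \varphi(\lambda)=\tfrac12\lambda(2+R^2-\lambda^2).$$

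By Lemma 2, $\chi=O(h)$, and the sum of $\omega$ over a cycle tends to $\pi$.

After one iteration $0<\lambda<1$. The identity

$$\varphi(\lambda)-R=(\lambda-R)\big(1-\lambda(\lambda+R)/2\big)$$

shows that $\lambda$ stays bounded away from zero. It also shows that $|\lambda-R|$ contracts by a fixed factor, up to an error $O(h^2)$. So $\lambda_t\to R$.

For (b), suppose that the first coordinate tends to some $r$. Then $\cos\theta_t$ converges. The steps of $\theta_t$ tend to zero, so $\theta_t$ converges too. Summing these steps over a cycle gives $\sum h\alpha^2(r-\beta)\to0$. By (2) and Lemma 1(b), the average of $\beta^*$ over $[0,S_n]$ tends to $r$. Since $S_{n+1}/S_n\to1$, so does the average over $[0,S]$. Lemma 1(c) now gives $r_n\to r$.

For (a), suppose that $r_n\to r$. Apply (2) to $f=\alpha^2|\beta-r|$. We obtain

$$\theta'=\theta+\omega\,(R\cos\theta+1-2r)+\text{error},$$

where the absolute errors over a cycle sum to $o(1)$. By Gronwall's inequality, during each cycle $\theta$ follows the flow $\dot\theta=R\cos\theta+1-2r$ for time $\pi$, with error $o(1)$.

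Since $|2r-1|<R$, this flow has two rest points on the circle. One is repelling, $\theta_-$, with $\sin\theta_-<0$. The other, $\theta_+$, attracts every point except $\theta_-$.

Suppose the values of $\theta$ at the starts of cycles do not tend to $\theta_-$. Then they lie infinitely often outside some neighbourhood of it. From there a bounded number of late cycles carries them into any given small arc centred at $\theta_+$. The time-$\pi$ flow maps that arc strictly inside itself, so they eventually stay there. Hence $\theta_t$ tends to $\theta_+$ or to $\theta_-$. In either case the orbit converges, and its first coordinate tends to $r$.

It remains to show that the starts leading to $\theta_-$ form a null set. Fix all initial coordinates except $y$. This fixes every $\omega_t$ and $\beta_t$. Choose a small closed rectangle $U$ around $(R,\theta_-)$ and a constant $c>0$ such that $-\lambda\sin\theta\ge4c$ and $|d\varphi/d\lambda|\le1-c$ on $U$. For large $t$, on $U$,

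$$\frac{\partial\theta'}{\partial\theta}\ge1+2c\omega,\quad \Big|\frac{\partial\theta'}{\partial\lambda}\Big|\le\omega,\quad \Big|\frac{\partial\lambda'}{\partial\lambda}\Big|\le1-c+O(\omega),\quad \frac{\partial\lambda'}{\partial\theta}=O(\omega).$$

Take two points of $U$ whose radial gap is at most $c$ times their angular gap. Their images have the same property, and the angular gap grows by a factor of at least $1+c\omega$. Since $\sum\omega_t=\infty$, at most one point of each radius can stay in $U$ from time $t$ onwards. Such points form a null set.

Each update of $y$ is a polynomial map that is nonsingular at $y=0$, so the corresponding initial values of $y$ also form a null set. A union over $t$ and Fubini's theorem finish the proof. □

## 5. From Polynomial Maps to Causal Networks

We now turn $F$ into conditional probabilities, using the unbiased estimators known as U-statistics (Hoeffding, 1948).

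**Lemma 3.** *There are $N$ and $\eta_0>0$, depending only on $\delta$, such that for each rational $\eta\in(0,\eta_0]$ one can compute rational-valued functions*

$$p_1,\dots,p_m:(\{0,1\}^m)^N\to[\gamma,1-\gamma]$$

*with the following property. Suppose the $N$ arguments are independent, and each is obtained from a random vector of mean $u$ by flipping each bit with probability $\eta$. Then $\mathbb E\,p_i=F_i(u)$.*

*Proof.* Let $s_{lj}$ be bit $j$ of argument $l$, and put $\hat s_{lj}=(s_{lj}-\eta)/(1-2\eta)$. In $F_i$, replace each monomial $u_{j_1}\cdots u_{j_q}$ by the average of $\hat s_{l_1j_1}\cdots\hat s_{l_qj_q}$ over distinct $l_1,\dots,l_q$. The result has expectation $F_i(u)$.

It differs from the value of $F_i$ at the average of the arguments by $O(\eta+1/N)$, uniformly over the arguments and the sequence. For large $N$ and small $\eta$ this is less than $\gamma$. □

### 5.1. Boolean Variables

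**Proposition 2.** *For each rational $\delta\in(0,\frac12)$ there are a fixed graph on Boolean variables, a sample ordering and an event $E$ with the following property. From a program for a sequence $(r_n)$ of rationals in $[\delta,1-\delta]$, one can compute conditional probabilities for which the network, with disconnected previous stage, follows $(r_n)$ at $E$. These probabilities have a positive lower bound that depends only on $\delta$.*

*Proof.* Use variables $A_i$ and $B_{li}$ for $i\le m$ and $l\le N$, and sample the $A_i$ first. The variable $B_{li}$ copies $A_i$, with a fixed flip probability $\eta\le\eta_0$. The variable $A_i$ is true with probability $p_i(B)$. The previous nodes are the $B_{li}^0$. Let $E$ be the event that $A_1$ is true.

Let $u(t)$ be the vector of estimates of the $A_i$ after $t$ iterations. The next iteration sets the table of $B^0_{li}$ to $\eta+(1-2\eta)u_i(t)$. The previous nodes are independent, so $u(t+1)=F(u(t))$.

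The vector $u(0)$ is a polynomial function of the starting tables. When these have the form $\eta+(1-2\eta)u_i$, it equals $F(u)$. So uniform tables give the orbit of the centre. Also, the derivative of this function is onto somewhere, so almost all starting tables avoid the null set of Proposition 1. □

### 5.2. Three Variables

With two variables there is at most one previous node, and the algorithm is exact. The next case is already fully general.

**Proposition 3.** *Proposition 2 also holds for the chain $A\leftrightarrow B\leftrightarrow C$, with sample ordering $A<B<C$ and a finite domain that depends only on $\delta$.*

*Proof.* Choose $L$ with $2^L\ge mN$, and put $M=3L+2$. A value of $A$, $B$ or $C$ consists of **registers** $0,\dots,M-1$. Register $l$ holds $2^{\min(l,L)}$ vectors in $\{0,1\}^m$.

Whenever a bit is copied, it is flipped independently with a small rational probability $\eta_1>0$. We choose $\eta_1$ so that the net flip probability $\eta$ after $2M-1$ copies is at most $\eta_0$.

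Both $A$ and $C$ copy $B$. The variable $B$ fills its registers as follows, with independent random choices.

- **Doubling.** For $0\le l<L$, register $l+1$ copies register $l$ of both $A$ and $C$, side by side.
- **Mixing.** For $L\le l\le3L$, register $l+1$ copies register $l$ of either $A$ or $C$, as decided by a fair coin.
- **Evaluation.** Bit $i$ of register 0 is true with probability $p_i$, applied to the $i$th of $m$ disjoint groups of $N$ vectors in the last register of $A$.

All conditional probabilities have a fixed positive lower bound. Let $E$ be the event that the first bit of register 0 of $B$ is true.

*The means.* The previous nodes are $B^0$ and $C^0$. Let $\mu_t$ be the table of $B^0$ after $t$ iterations, and let $u(t)$ be the mean of register 0 under $\mu_t$. For $t\ge1$, the nodes $A^1$ and $C^0$ are distributed as copies of two independent draws from $\mu_t$.

By induction on $l$, register $l$ under $\mu_{t+l}$ consists of independent vectors, each distributed as register 0 under $\mu_t$ after $2l$ copies. Lemma 3 gives

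$$u(t+M)=F(u(t))\qquad(t\ge1).$$

So the algorithm interleaves $M$ orbits of $F$. Their first points $u(1),\dots,u(M)$ are polynomial functions of the starting tables.

Consider the special starts in which all bits of $B^0$ are independent, each vector in register $l$ has the mean obtained from $u$ by $2l$ copies, and $C^0$ is distributed as a copy of $B^0$. These give $u(1)=\dots=u(M)=F(u)$. Uniform tables are the case where $u$ is the centre, and then the $M$ orbits coincide.

The special starts also show that each of the $M$ polynomial functions has a derivative that is onto somewhere. So from almost every start, all $M$ orbits avoid the null set of Proposition 1. This proves the claims about the estimate of $E$. It also shows that $u(t)$ converges when $(r_n)$ does.

*The whole table.* For $t>2M$, the bits within register $l$ are independent, with means determined by $u(t-l)$. So the marginal of each register converges when $u(t)$ does. We finish by showing that different registers become independent.

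A draw from $\mu_t$ is the root of a binary tree of ancestors, of depth $t-1$, whose leaves are independent draws from $\mu_1$. Trace one register of the root backwards. It needs both parents at a doubling, a random parent at a mixing, and a fixed parent at an evaluation.

Now trace two registers, and count the ancestors in each generation that both need. The two traces always occupy different register numbers, so they use independent random choices. Going back one generation multiplies the expected count by:

- at most 2, if the first trace is at a doubling;
- exactly $\frac12$, if the first is at a mixing and the second is not at a doubling;
- at most 1 otherwise.

In $M$ consecutive generations, the first case occurs $L$ times and the second at least $L+1$ times. So the expected count at least halves. The probability that some leaf is needed by two registers therefore tends to zero.

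If we gave each register its own independent set of leaves, the registers would be independent, with unchanged marginals. Given any outcome of the mixing coins in which no leaf is shared, this change does not affect their joint distribution. Hence the total variation distance between $\mu_t$ and the product of its register marginals tends to zero. So $\mu_t$ converges when $u(t)$ does, and the table of $C^0$ converges with it. □

## 6. Analysis

A real number is **limit-computable** if it is the limit of a computable sequence of rationals. The class $\Pi^0_3$ consists of the properties expressible by a prefix $\forall\exists\forall$ over a decidable relation. Problems complete for it remain undecidable even with an oracle for the halting problem (Soare, 1987).

**Proposition 4.** *Start the algorithm from uniform tables, with a disconnected previous stage. The following hold both for the graphs of Proposition 2 and for those of Proposition 3.*

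*(a) On the fixed graph and domains for $\delta=\frac14$, deciding from the conditional probabilities whether the algorithm converges is $\Pi^0_3$-complete.*

*(b) For each $\delta$, suppose we are promised that the algorithm converges and that the estimate of $E$ tends to $\delta$ or to $1-\delta$. It is undecidable which.*

*(c) A number in $(0,1)$ is the limiting estimate of a convergent run, for some $\delta$ and some conditional probabilities, if and only if it is limit-computable.*

*The instances used for the lower bounds and for the "if" direction behave in the same way from almost every start.*

*Proof.* The tables form a computable sequence of rational vectors. The Cauchy condition for this sequence has the form $\forall\exists\forall$, and any limiting estimate is limit-computable. This gives both upper bounds.

For (a), finiteness of a computably enumerable set is $\Sigma^0_2$-complete (Soare, 1987). So any $\Pi^0_3$ statement can be effectively written as "$V_j$ is finite for every $j\ge0$", where the $V_j$ are uniformly enumerable. Enumerate them together, adding at most one new element at each stage. Let $r_{2n}=\frac12+2^{-j-2}$ if stage $n$ adds an element to $V_j$, and let all other terms be $\frac12$. This sequence converges exactly when every $V_j$ is finite.

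For (b), let $r_n=1-\delta$ if a given machine halts within $n$ steps, and let $r_n=\delta$ otherwise.

For (c), choose $\delta<\min(r,1-r)$, and clip a computable sequence tending to $r$ so that it lies in $[\delta,1-\delta]$. □

**Example 2.** The halting probability $\Omega$ of Chaitin (1975) is limit-computable but not computable. So there is a three-variable model on which the algorithm converges, from almost every start, with the answer $\Omega$. From the uniform start, no computable function of $n$ bounds the number of iterations after which the estimate stays within $1/n$ of its limit. Such a function would let us compute $\Omega$. The true equilibrium probability is rational and can be found by Gaussian elimination.

Small changes between iterations do not certify convergence either. In the networks of Proposition 2 these changes tend to zero, from almost every start, whether or not $(r_n)$ converges. A rule that stops when they fall below $10^{-15}$ will therefore stop in both cases.

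### 6.1. One Missing Arc

**Proposition 5.** *Let $Q$ be any directed acyclic graph with two nonadjacent nodes. Then Propositions 3 and 4 hold, with the chain replaced by a suitable fixed network, when the previous stage is $Q$.*

*Proof.* Make the two nonadjacent nodes $B^0$ and $C^0$. For every other node of $Q$, add a fair coin with no parents, sampled after $A$. Let $A$ store a noisy copy of each coin in a spare bit that $B$ ignores. Each coin then has a previous node.

The current coins are independent of each other and of $(B^1,C^1)$. So from the first iteration onwards, the coin tables are uniform and the tables of $B^0$ and $C^0$ ignore their parents in $Q$. The nodes $B^0$ and $C^0$ are then independent, and the earlier proofs apply. □

Thus completeness is the only condition on the previous stage alone that guarantees convergence for all finite-valued models. Conditions that also involve the causal graph are a different matter. One is the hypothesis of Proposition 4 of Poole and Crowley, which our networks do not satisfy.

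### 6.2. Belief Propagation

**Proposition 6.** *There is a fixed factor graph on Boolean variables for which the following problem is $\Pi^0_3$-complete: given positive rational factors, does sum-product belief propagation converge, with normalized messages, parallel updates and a uniform start?*

*Proof.* Take the network of Proposition 2 with $\delta=\frac14$, and make each conditional probability a factor. Call a message *backward* if it goes from a variable to its own factor, or from that factor to a parent. Each factor sums to one over its own variable, so by induction all backward messages stay uniform.

The message from a factor to its own variable is then the conditional probability averaged over independent parents, distributed according to their incoming messages. A variable passes this message unchanged to the factors of its children. So the messages to the $A_i$ run through the orbit of the centre under $F$, with a fixed delay between steps, and they determine the other messages. Now argue as in Proposition 4(a). □

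## 7. Relation to Belief State Monitoring and Dynamical Systems

### 7.1. Factored Inference

Poole and Crowley relate their algorithm to that of Boyen and Koller (1998), whose analysis bounds the accumulated error of repeated projection. Such a bound does not say that the estimates converge, and our results are consistent with it.

Murphy and Weiss (2001) connected fully factored updates with loopy belief propagation, and Section 6.2 uses the same connection. Belief propagation is known to oscillate (Murphy et al., 1999), and there are sufficient conditions for its convergence (Mooij and Kappen, 2007). By Proposition 6, no decidable condition can be both necessary and sufficient for convergence from uniform messages.

The update in Proposition 3 is a quadratic stochastic operator with positive coefficients. Quadratic operators can fail to converge even on average (Zakharevich, 1978), and simulating succinctly described ones is PSPACE-complete (Arora et al., 1994). Tracing ancestors is a standard way to analyze them (Rabani et al., 1998).

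### 7.2. Computation by Dynamical Systems

Stability is undecidable for saturated linear systems (Blondel et al., 2001), which are not polynomial. Turing machines can be simulated by analytic maps (Koiran and Moore, 1999) and by polynomial differential equations (Graça et al., 2008) on unbounded domains.

The closest work we know is that of Cardona et al. (2022). They compactify such a simulation to obtain polynomial flows on a sphere and Turing-complete analytic maps on a compact manifold. The rescaling in Lemma 1 is in the same spirit. Their input is encoded in the starting point, and the undecidable question is whether an orbit reaches a given set. Rojas and Yampolsky (2020) obtain uncomputable statistics for almost every orbit of a logistic map, using a specially constructed computable real parameter.

Our setting needs a discrete-time polynomial map on a cube, with rational coefficients, whose typical orbits keep computing while they converge. Section 4 supplies this. Following a differential equation with vanishing steps is familiar from stochastic approximation (Benaïm, 1999). What we add is an autonomous polynomial map that generates those steps, shrinks its own workspace, and restarts the computation from almost any state.

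## 8. Conclusion

The convergence guarantee for a complete previous stage does not survive the removal of one arc. On a fixed three-variable network, convergence from the uniform start is as hard to decide as convergence of an arbitrary computable sequence, and the limit can be uncomputable. Random starting tables do not help. On the same networks the exact equilibrium is the solution of a linear system of fixed size.

Our networks have very many Boolean variables or very large domains, and the results concern exact arithmetic. They do not say how often the algorithm fails in practice. We leave open whether convergence is decidable on double linked chains of Boolean variables, the case that Poole and Crowley tested.

## References

Arora, S., Rabani, Y., Vazirani, U., 1994. Simulating quadratic dynamical systems is PSPACE-complete. In: STOC.

Benaïm, M., 1999. Dynamics of stochastic approximation algorithms. In: Séminaire de Probabilités XXXIII. Springer.

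Blondel, V. D., Bournez, O., Koiran, P., Tsitsiklis, J. N., 2001. The stability of saturated linear dynamical systems is undecidable. Journal of Computer and System Sciences 62.

Boyen, X., Koller, D., 1998. Tractable inference for complex stochastic processes. In: UAI.

Branicky, M. S., 1995. Universal computation and other capabilities of hybrid and continuous dynamical systems. Theoretical Computer Science 138.

Cardona, R., Miranda, E., Peralta-Salas, D., 2022. Turing universality of the incompressible Euler equations and a conjecture of Moore. International Mathematics Research Notices.

Chaitin, G. J., 1975. A theory of program size formally identical to information theory. Journal of the ACM 22.

Graça, D. S., Campagnolo, M. L., Buescu, J., 2008. Computability with polynomial differential equations. Advances in Applied Mathematics 40.

Hoeffding, W., 1948. A class of statistics with asymptotically normal distribution. Annals of Mathematical Statistics 19.

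Koiran, P., Moore, C., 1999. Closed-form analytic maps in one and two dimensions can simulate universal Turing machines. Theoretical Computer Science 210.

Minsky, M., 1967. Computation: Finite and Infinite Machines. Prentice-Hall.

Mooij, J. M., Kappen, H. J., 2007. Sufficient conditions for convergence of the sum-product algorithm. IEEE Transactions on Information Theory 53.

Murphy, K., Weiss, Y., 2001. The factored frontier algorithm for approximate inference in DBNs. In: UAI.

Murphy, K., Weiss, Y., Jordan, M. I., 1999. Loopy belief propagation for approximate inference: An empirical study. In: UAI.

Poole, D., Crowley, M., n.d. Cyclic causal models: Markov chain equilibrium semantics and factored inference. Manuscript.

Rabani, Y., Rabinovich, Y., Sinclair, A., 1998. A computational view of population genetics. Random Structures and Algorithms 12.

Rojas, C., Yampolsky, M., 2020. How to lose at Monte Carlo: A simple dynamical system whose typical statistical behavior is non-computable. In: STOC.

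Soare, R. I., 1987. Recursively Enumerable Sets and Degrees. Springer.

Zakharevich, M. I., 1978. On the behaviour of trajectories and the ergodic hypothesis for quadratic mappings of a simplex. Russian Mathematical Surveys 33.
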